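\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\fm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\AVaR}{\mathrm{AVaR}}

\begin{document}
\title{Optimal non-asymptotic estimation of risk measures from Langevin dynamics at fixed temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate the minimal risk $\inf_r\rho(f(r,S))$, where $\rho$ is a law invariant convex risk measure and the loss $f$ is Lipschitz, but possibly non-convex, in the $d$-dimensional portfolio $r$. We run stochastic gradient Langevin dynamics at a fixed step size and temperature, and compare its iterates in a multilevel tournament. For the average value at risk, $O(N)$ observations give a mean squared error $O(1/N)$ at polynomial cost, without the bias terms in the theorem of Chu and Tangpi. For general $\rho$, $K$ evaluations of the loss give a root mean squared error $O(K^{-1/\max(d,2,q)})$, where $1/q$ is the H\"older exponent of $\rho$ in total variation. Logarithmic factors appear only if the maximum is attained more than once. Lower bounds show that no method has a better rate. For each coherent risk measure we identify the minimax rate up to a logarithmic factor.
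\end{abstract}

\noindent\textbf{Mathematics Subject Classification} 91G70 $\cdot$ 90C26 $\cdot$ 65C05

\section{Introduction}

Choosing a portfolio under uncertainty requires a rule that assigns a number to each random loss, and a method to find out how small this number can be made. The standard rules go back to Artzner, Delbaen, Eber and Heath \cite{ADEH}; see F\"ollmer and Schied \cite{FS} for the general theory.

\begin{definition}
A map $\rho:L^\infty\to\R$ with $\rho(0)=0$ is a law invariant convex risk measure if it is increasing and convex, satisfies $\rho(X+m)=\rho(X)+m$ for $m\in\R$, and depends only on the law of $X$. It is coherent if it is also positively homogeneous.
\end{definition}

This paper is about the method. Given risk factors $S$, a set $A\subseteq\R^d$ of portfolios and a loss $f$, we want to compute
\[
\bar\rho(f):=\inf_{r\in A}F(r),\qquad F(r):=\rho(f(r,S)),
\]
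from observations of $S$ and evaluations of $f$ and $\nabla_rf$. The loss need not be convex in $r$.

\medskip
The most studied case is the average value at risk (AVaR). Following Raginsky, Rakhlin and Telgarsky \cite{RRT}, Sabanis and Zhang \cite{SZ} minimized it by stochastic gradient Langevin dynamics (SGLD). Chu and Tangpi \cite[Theorem 2.3]{CT} estimate its optimal value by averaging over $N$ chains, and state a mean squared error bound of the form
\begin{equation}\label{eq:CT}
C_1N^{-1}+C_2\gamma^2+C_3h^2+C_4e^{-C_5(\lambda)t}+C_6\lambda^{-2}.
\end{equation}
Here $\gamma$ is a penalty parameter, $h$ the step size, $t$ the time horizon and $\lambda$ the inverse temperature. They assume fourth moments, a bounded gradient and contractivity at infinity. Recently, Ding, Sabanis and Zhang \cite{DSZ} obtained excess risk bounds for a regularized AVaR portfolio problem under second moments only, and Naldi, Rando, Rosasco and Villa \cite{NRRV} sharpened the bounds for smooth dissipative objectives. All these results need $\lambda\gtrsim1/\varepsilon$ for accuracy $\varepsilon$. In the presence of energy barriers the relaxation time is exponential in $\lambda$ \cite{HKS}, so the guaranteed cost is then exponential in $1/\varepsilon$.

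Outside the Langevin literature, Bartl and Tangpi \cite{BT} give rates for plug-in estimators with the minimization taken as exact, and Bartl and Eckstein \cite{BE} estimate the AVaR of a fixed position optimally. Torossian, Garivier and Picheny \cite{TGP} optimize risk criteria globally with $K$ independent noisy evaluations. For Lipschitz objectives, their worst-case rate is $(\log K/K)^{1/(d+2)}$.

\medskip
We show that the temperature need not be lowered, provided that the output of the chain is used differently. Our results are the following.
\begin{itemize}
\item For AVaR, we obtain the term $1/N$ of \eqref{eq:CT} alone, at any fixed step size and temperature. We only assume that $r\mapsto f(r,S)$ is Lipschitz in mean square. Accuracy $\varepsilon$ costs $O(\varepsilon^{-(d\vee2)})$ evaluations if $d\ne2$ (Theorem \ref{thm:avar}).
\item For general $\rho$ and bounded Lipschitz losses, the cost is $O(\varepsilon^{-\max(d,2,q)})$ outside the critical cases, where $1/q$ is the H\"older exponent of $\rho$ in total variation (Theorem \ref{thm:gen}). This covers the $q$-regular risk measures of \cite{BT,CT}, and others such as the entropic one.
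\item These rates are optimal among all methods, and the H\"older condition is necessary. For each coherent $\rho$, the minimax error after $K$ evaluations is, up to a logarithmic factor,
\[
\sup_{1/K\le p\le1}\ \rho(\one_{E_p})\,(Kp)^{-1/(d\vee2)},\qquad \P(E_p)=p
\]
(Theorem \ref{thm:low} and Corollary \ref{cor}).
\end{itemize}
Three limitations should be noted. A logarithmic gap remains in the critical cases, which include AVaR with $d=2$. Cost means the number of evaluations of the loss; as in \cite{CT}, the supremum in Kusuoka's formula is treated as exactly computable. Finally, the estimator differs from that of \cite{CT}, and we report no numerical experiments.

\medskip
Several ingredients come from earlier work. Multilevel estimation of a parametric expectation is due to Heinrich and Sindambiwe \cite{HS}, and Krumscheid and Nobile \cite{KN} use multilevel estimates of such curves to compute AVaR. Elimination rounds as a way to avoid union bounds go back to \cite{FRPU,EMM}. Using the best point visited by a Langevin chain, rather than its equilibrium, appears in \cite{ZLC,GGZ,KM}. The main new ingredients are a distribution-free estimate for \emph{increments} of the whole curve $u\mapsto\AVaR_u$ (Lemma \ref{lem:inc}), a tournament that combines such increments through the nonlinear Kusuoka formula without a union bound (Lemma \ref{lem:tour}), and the matching lower bounds.

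\medskip
Section \ref{sec:main} describes the estimator and states the results. Section \ref{sec:avar} proves the rate for AVaR, Section \ref{sec:gen} the rate for general risk measures, and Section \ref{sec:low} the lower bounds.

\medskip
\noindent\textbf{Notations:} The probability space is standard and atomless. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(\P)$, and $\E_n$ for the average over $n$ independent copies. The letters $c,C$ denote positive absolute constants, unless a dependence is indicated. The set $A\subseteq[0,1]^d$ is nonempty, closed and convex, and $\Pi_A$ is the projection onto it. The function $f$ is jointly measurable. For $u\in[0,1)$, $\AVaR_u(X)$ is the mean of the quantile function of $X$ over $(u,1)$, and $\AVaR_1(X):=\operatorname{ess\,sup}X$.

\section{Approximation technique and main results}\label{sec:main}

We use two classical formulas \cite{RU,FS}. For integrable $X$ and $p\in(0,1]$,
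\begin{equation}\label{eq:dual}
p\,\AVaR_{1-p}(X)=\inf_{x\in\R}\big(px+\E[(X-x)^+]\big)=\max\{\E[X\chi]:0\le\chi\le1,\ \E[\chi]=p\}.
\end{equation}
We also use the representation of Kusuoka \cite{Ku}, in the form given by \cite{FR,JST}.

\begin{theorem}\label{thm:kus}
Let $\mathcal M$ be the set of probability measures on $[0,1]$, and let $\rho$ be a law invariant convex risk measure. Then, for $X\in L^\infty$,
\[
\rho(X)=\max_{\gamma\in\mathcal M}\Big(\int\AVaR_u(X)\,\gamma(du)-\beta(\gamma)\Big),\qquad
\beta(\gamma):=\sup_{Y\in L^\infty}\Big(\int\AVaR_u(Y)\,\gamma(du)-\rho(Y)\Big)\ge0.
\]
\end{theorem}
The maximum is attained because $u\mapsto\AVaR_u(Y)$ is continuous on $[0,1]$, so that $\beta$ is lower semicontinuous on the weakly compact set $\mathcal M$.

\subsection{Approximation of average value at risk}

Fix $u\in(0,1)$ and put $\alpha:=1-u$. By \eqref{eq:dual}, $\AVaR_u(X)=\Phi(\mathsf T(X))$, where
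\begin{equation}\label{eq:pair1}
\mathsf T(X)(x):=\E[(X-x)^+],\qquad\Phi(\varphi):=\inf_{x\in\R}\big(x+\varphi(x)/\alpha\big).
\end{equation}
We describe the estimator in terms of the curve $\mathsf T$ and the functional $\Phi$, since only this pair will change for general $\rho$. Write $T(r):=\mathsf T(f(r,S))$. For a batch $\mathbf S=(S^1,\dots,S^n)$ of independent copies of $S$, let $T_{\mathbf S}(r)$ be the curve of the empirical law of $f(r,S^1),\dots,f(r,S^n)$.

\medskip
\noindent\emph{The chain.} Fix $r_0\in A$ and $G>0$. We run projected SGLD (see e.g.\ \cite{La}):
\begin{equation}\label{eq:chain}
R_0=r_0,\qquad R_{m+1}=\Pi_A\big(R_m-hH_m+\sqrt{2h/\lambda}\,\xi_{m+1}\big),\qquad m<M.
\end{equation}
Here $(R_m,H_m,\xi_m)$ is adapted to a filtration $(\cF_m)$, the vector $\xi_{m+1}$ is standard Gaussian and independent of $\cF_m$, and $\|H_m\|\le G$. The natural choice of $H_m$ is the gradient of the empirical risk of a mini-batch of fixed size, clipped at $G$. No unbiasedness is required, so the mini-batches may be resampled from a fixed data set. Put
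\[
t:=Mh,\qquad\theta:=\frac{\lambda G}{\sqrt d},\qquad\Theta:=(1+\theta^{-1/2})e^{19\theta},\qquad
\Delta_M:=\min_{m\le M}F(R_m)-\bar\rho(f).
\]
For $\lambda=\sqrt d/G$, the number $\Theta$ is an absolute constant.

\medskip
\noindent\emph{The tournament.} Halve $[0,1]^d$ repeatedly, cycling through the coordinates. After $j$ rounds we have a partition into $2^j$ boxes of level $j$, each of diameter at most
\[
D_j:=2\sqrt d\,2^{-j/d}.
\]
We keep only the boxes $Q$ that contain an iterate, and denote by $z_Q$ the first iterate in $Q$. Fix $J\ge1$ and batch sizes $n_0,\dots,n_J$. For each $j$, draw two batches $\mathbf S_j,\mathbf S_j'$ of size $n_j$, all independent of each other and of the chain. Write $T_j:=T_{\mathbf S_j}$ and $T_j':=T_{\mathbf S'_j}$.
\begin{enumerate}
\item Going down, set $\hat T_{[0,1]^d}:=T_0(r_0)$. For a box $Q$ of level $j\in\{1,\dots,J\}$ with parent $Q^-$, set
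\[
\hat T_Q:=\hat T_{Q^-}+T_j(z_Q)-T_j(z_{Q^-}).
\]
\item Going up, the winner of a box $Q$ of level $J$ is $w_Q:=z_Q$. In a box $Q$ of level $j<J$, each winner $r$ of a child of $Q$ receives the score
\[
\Phi\big(\hat T_Q+T_j'(r)-T_j'(z_Q)\big).
\]
The one with the lower score becomes $w_Q$; ties go to the earlier iterate.
\end{enumerate}
The output is the winner $\hat r$ of $[0,1]^d$ and its final score $\hat\rho$. The tournament needs at most
\begin{equation}\label{eq:cost}
5\sum_{j=0}^J\min(2^j,M+1)\,n_j
\end{equation}
evaluations of $f$. We measure the errors of the value and of the portfolio together, by
\[
\cE:=\max\big\{\|\hat\rho-\bar\rho(f)\|_2,\ \|F(\hat r)-\bar\rho(f)\|_2\big\}.
\]
Given $a\ge2$, an integer $N$ and $N'\in(1,N]$, our usual choice of parameters is
\begin{equation}\label{eq:par}
J=\Big\lceil\frac da\log_2N'\Big\rceil,\qquad n_j=\big\lceil N2^{-aj/d}\tau_j^a\big\rceil,\qquad\tau_j=\big(1+\min(j,J-j)\big)^2.
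\end{equation}

\begin{assumption}\label{ass:1}
$f(r_0,S)\in L^2$, and $\|f(r,S)-f(r',S)\|_2\le L\|r-r'\|$ for all $r,r'\in A$.
\end{assumption}

After rescaling $A$, this follows from the moment and Lipschitz conditions in \cite[Assumption 2.2]{CT}. It also covers linear portfolios of unbounded square integrable returns, as in \cite{DSZ}. Our first main result is the following.

\begin{theorem}\label{thm:avar}
Let $\rho=\AVaR_u$ and let Assumption \ref{ass:1} hold. Let $N>1/\alpha$, and use \eqref{eq:par} with $a=2$ and $N'=\alpha N$. For all $\lambda>0$, $0<h\le\sqrt d/G$ and $M\ge1$,
\[
\cE^2\le C\,\frac{\operatorname{Var}f(r_0,S)+L^2d}{\alpha^2N}+C\,\E[\Delta_M^2],\qquad
\E[\Delta_M^2]\le C\,\Theta^2\,\frac{L^2d}{\alpha}\Big(\frac{\sqrt d}{Gt}\Big)^{2/d}.
\]
In particular, if $Gt\ge\sqrt d\,(\alpha N)^{d/2}$, then
\[
\cE^2\le C\,\frac{\operatorname{Var}f(r_0,S)+\Theta^2L^2d}{\alpha^2N}.
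\]
The tournament uses at most $Cd^5N$ observations. Its number of evaluations is at most $CN$ if $d=1$, at most $CN(1+\log(\alpha N))^5$ if $d=2$, and at most $CN(\alpha N)^{d/2-1}$ if $d\ge3$.
\end{theorem}

In contrast with \eqref{eq:CT}, there is no error floor due to the step size, the temperature or a penalty, and no constant grows with $t$. For fixed $h$, the chain needs $O((\alpha N)^{d/2})$ steps, which does not change the order of the total cost.

\begin{remark}\label{rem:drift}
The bound on $\Delta_M$ uses only the boundedness of the drift. By Theorem \ref{thm:low}, gradients cannot improve it in the worst case. They help on favourable problems, since the first inequality of Theorem \ref{thm:avar} holds for any sequence of iterates, and \eqref{eq:cost} is at most $Cd^5MN$.

For example, let $f$ be convex in $r$. As in \cite{LCDS}, let $H_m$ be an unclipped subgradient of the empirical risk of a fresh batch of size $n$, and suppose $\E[\|H_m\|^2\,|\,R_m]\le G^2$. Let $b_n$ be the maximal bias of this empirical risk over $A$; it is $O(n^{-1/2})$ by Lemma \ref{lem:stop}. For a minimizer $r^*$ of $F$, the usual computation gives
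\[
\E\|R_{m+1}-r^*\|^2\le\E\|R_m-r^*\|^2-2h\big(\E F(R_m)-\bar\rho(f)-2b_n\big)+h^2G^2+2hd/\lambda.
\]
Let $M$ be even. Summing, we see that from any starting point, the smallest excess risk among $M/2$ consecutive iterates has mean at most
\[
\varepsilon:=d/t+hG^2/2+d/\lambda+2b_n.
\]
Now $\Delta_M^2$ is at most the product of these minima over the two halves of the run. Hence $\|\Delta_M\|_2\le\varepsilon$ by the Markov property, and the same estimator has cost polynomial in both $d$ and $1/\varepsilon$.
\end{remark}

\subsection{Approximation of general convex risk measures}

Let $\rho$ now be any law invariant convex risk measure.

\begin{assumption}\label{ass:2}
$|f|\le B$, and $|f(r,s)-f(r',s)|\le L\|r-r'\|$ for all $r,r'\in A$ and all $s$.
\end{assumption}

The rate is governed by the modulus of continuity of $\rho$ in total variation,
\[
\fm_B(p):=\sup\{\rho(X)-\rho(Y):|X|,|Y|\le B,\ \P(X\ne Y)\le p\},\qquad g(p):=\frac{\fm_{2B}(p)}{4B}.
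\]
The function $g$ is nondecreasing and $g(1)=1$. If $\rho$ is coherent, then subadditivity and the choice $X=4B\one_{E_p}-2B$, $Y=-2B$ show that $g(p)=\rho(\one_{E_p})$, where $\P(E_p)=p$. Put
\[
\Psi(K):=\sup_{1/K\le p\le1}g(p)\,(Kp)^{-1/(d\vee2)}.
\]
We use the same chain and tournament, with \eqref{eq:pair1} replaced by
\begin{equation}\label{eq:pair2}
\mathsf T(X)(u):=\AVaR_u(X),\quad u\in[0,1],\qquad
\Phi(\varphi):=\sup_{\gamma\in\Gamma}\Big(\int\varphi\,d\gamma-\beta(\gamma)\Big),
\end{equation}
where
\[
\Gamma:=\big\{\gamma\in\mathcal M:\ \beta(\gamma)<\infty\text{ and }\gamma([1-p,1])\le4g(p)\text{ for all }p\in(0,1]\big\}.
\]

\begin{theorem}\label{thm:gen}
Let Assumption \ref{ass:2} hold, and let $\lambda>0$, $0<h\le\sqrt d/G$ and $M\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $g(p)\le c_gp^{1/q}$ on $(0,1]$ for some $q\in[1,\infty)\setminus\{2\}$. Use \eqref{eq:par} with $a=q\vee2$ and $N'=N\ge2$. Then
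\[
\cE^2\le C_q\,c_g^2\,\frac{B^2+L^2d}{N^{2/a}}+C\,\Theta^2L^2d\Big(\frac{\sqrt d}{Gt}\Big)^{2/d}.
\]
The tournament uses at most $C_{q,d}N$ observations. If $d\ne a$, it makes at most $C_{q,d}N^{1\vee(d/a)}$ evaluations.
\item[(ii)] For arbitrary $\rho$, let $N=2^J$, $n_j=2^{J-j}$ and $Gt\ge\sqrt d\,N$. Then
\[
\cE\le C(B+L\sqrt d)(\Theta+J^2)\,\Psi(N),
\]
and the tournament makes at most $5(J+1)N$ evaluations.
\end{enumerate}
\end{theorem}

If $g(p)\le c_gp^{1/q}$, then $\Psi(N)\le c_gN^{-1/\max(d,2,q)}$. Thus (ii) covers the cases excluded from (i), at the price of logarithms.

The condition in (i) is weaker than the $q$-regularity of \cite{BT,CT}. The latter means that $c_q:=\sup_n\rho(X^*\wedge n)<\infty$, where $\P(X^*\ge x)=x^{-q}$ for $x\ge1$. To see this, let $|X|,|Y|\le2B$ differ on an event $E$ of probability at most $p$, and put $s=4Bp^{1/q}$. If $s\le1$, convexity gives
\[
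\rho(X)\le(1-s)\rho(Y)+s\rho(Y+p^{-1/q}\one_E)\le\rho(Y)+s(4B+c_q).
\]
The last bound is trivial for $s>1$. Hence $g(p)\le(4B+c_q)p^{1/q}$. On the other hand, the entropic risk measure $\log\E[e^X]$ is not $q$-regular for any $q$, but it satisfies $\fm_B(p)\le e^{2B}p$.

\begin{remark}
The estimator of \cite[Theorem 2.6]{CT} minimizes each $\AVaR_u$ separately before integrating in $u$. We cannot proceed in this way, because the infimum and the integral do not commute in general. Take $\rho=\frac12(\E+\AVaR_{1/2})$, $A=[0,1]$ and $f(r,S)=rS$, with $S$ uniform on $\{1,-3\}$. Then $F\equiv0$. If $\beta(\gamma)<\infty$, then $\int\AVaR_u\,\gamma(du)\le\rho$, and testing this on $-\one_{E_p}$ with $p\downarrow0$ gives $\gamma(\{0\})\ge1/2$. Since $\inf_r\AVaR_u(rS)$ is nonpositive and equals $-1$ at $u=0$, its integral is at most $-1/2$ for every such $\gamma$.
\end{remark}

\subsection{Optimality of the rates}

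Let $A=[0,1]^d$ and $B\ge1$. Consider all randomized methods that know $\rho$ and the law of $S$, and make at most $K$ adaptively chosen queries $(r,s)$. A query returns $f(r,s)$ and all existing derivatives of $f(\cdot,s)$ at $r$. Let $\cR_B(K)$ be the infimum over these methods of the worst-case error $\|\hat\rho-\bar\rho(f)\|_2$, over all $(f,S)$ that satisfy Assumption \ref{ass:2} with $L=1$.

\begin{theorem}\label{thm:low}
For every law invariant convex risk measure and every $K\ge1$,
\[
\cR_B(K)\ge c\max\big\{K^{-1/(d\vee2)},\ \fm_B(1/K)\big\}.
\]
If $\rho$ is coherent, then $\cR_B(K)\ge c\,\Psi(K)$. Both bounds remain true if $f$ is required to be $C^\infty$ in $r$.
\end{theorem}

\begin{corollary}\label{cor}
The following hold, with constants that may depend on $d$, $B$ and, in (a) and (b), on $\rho$ and $q$.
\begin{enumerate}
\item[(a)] If $d\ne2$ and $\fm_{2B}(p)=O(p^{1/q})$ for some $1\le q<d\vee2$, then $\cR_B(K)\asymp K^{-1/(d\vee2)}$.
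\item[(b)] Let $q>d\vee2$. Then $\cR_B(K)=O(K^{-1/q})$ for every $B\ge1$ if and only if $\fm_B(p)=O(p^{1/q})$ for every $B\ge1$.
\item[(c)] For every coherent $\rho$ and $K\ge2$, $\ \Psi(K)\lesssim\cR_B(K)\lesssim\Psi(K)(\log K)^{5/2}$.
\item[(d)] For $\rho=\AVaR_u$, $d\ne2$ and $K\ge1/(1-u)$, $\ \cR_B(K)\asymp((1-u)K)^{-1/(d\vee2)}$, uniformly in $u$.
\end{enumerate}
The upper bounds are attained by the estimator above, with fixed $h$ and $\lambda$.
\end{corollary}

\section{Rates for the average value at risk}\label{sec:avar}

We first prove three lemmas that do not depend on the risk measure. They are used again in Section \ref{sec:gen}.

\subsection{Preliminaries}

The first lemma controls the tournament. Let $\|\cdot\|_*$ be a seminorm on differences of curves such that $|\Phi(\varphi)-\Phi(\varphi')|\le\|\varphi-\varphi'\|_*$. Suppose that $F=\Phi\circ T$ is $L_F$-Lipschitz and that, for a batch $\mathbf S$ of size $n$ and all $r,r'\in A$,
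\begin{equation}\label{eq:kappa}
\begin{split}
\E\big[\|(T_{\mathbf S}-T)(r_0)\|_*^2\big]^{1/2}&\le\kappa_0(n),\\
\E\big[\|(T_{\mathbf S}-T)(r)-(T_{\mathbf S}-T)(r')\|_*^2\big]^{1/2}&\le\kappa(n)\|r-r'\|.
\end{split}
\end{equation}

\begin{lemma}\label{lem:tour}
For any iterates $r_0=R_0,R_1,\dots,R_M$ in $A$ that are independent of the batches,
\[
\cE\le\|\Delta_M\|_2+L_FD_J+3\kappa_0(n_0)+9\sum_{j=0}^JD_j\kappa(n_j).
\]
\end{lemma}

\begin{proof}
Let $Q_0\supset\dots\supset Q_J$ be the boxes that contain the first iterate with the smallest value of $F$. They depend only on the iterates. Put $\cD_j:=\hat T_{Q_j}-T(z_{Q_j})$, and
\[
U_0:=\|\cD_0\|_*,\qquad U_j:=\|\cD_j-\cD_{j-1}\|_*\quad(j\ge1).
\]
Since $\cD_j-\cD_{j-1}=(T_j-T)(z_{Q_j})-(T_j-T)(z_{Q_{j-1}})$, conditioning on the iterates gives
\[
\|U_0\|_2\le\kappa_0(n_0),\qquad\|U_j\|_2\le D_{j-1}\kappa(n_j)\le2D_j\kappa(n_j).
\]
For $j<J$, let
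\[
V_j:=\max_r\|(T_j'-T)(r)-(T_j'-T)(z_{Q_j})\|_*,
\]
where $r$ runs over the at most two competitors in $Q_j$. These are determined by the iterates, the batches $\mathbf S_i$, and the batches $\mathbf S_i'$ with $i>j$. They are therefore independent of $\mathbf S_j'$, and $\|V_j\|_2\le\sqrt2\,D_j\kappa(n_j)$.

The score of a competitor $r$ in $Q_j$ is within $V_j$ of $\Phi(T(r)+\cD_j)$. Put $\Phi_j:=\Phi(T(w_{Q_j})+\cD_j)$. Since $w_{Q_{j+1}}$ competes in $Q_j$, and $w_{Q_j}$ has the lowest score there,
\[
\Phi_j\le\Phi\big(T(w_{Q_{j+1}})+\cD_j\big)+2V_j\le\Phi_{j+1}+U_{j+1}+2V_j.
\]
At the two ends we have $F(\hat r)\le\Phi_0+U_0$ and
\[
\Phi_J\le F(z_{Q_J})+\sum_{j=0}^JU_j\le\bar\rho(f)+\Delta_M+L_FD_J+\sum_{j=0}^JU_j.
\]
Summing, we obtain
\[
0\le F(\hat r)-\bar\rho(f)\le\Delta_M+L_FD_J+2\sum_{j=0}^JU_j+2\sum_{j<J}V_j.
\]
Moreover, $|\hat\rho-F(\hat r)|\le U_0+V_0$. It remains to take $L^2$ norms and to note that $4+3\sqrt2\le9$.
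\end{proof}

The second lemma is a discrete relative of Aronson's Gaussian lower bound \cite{Ar}. It is uniform in the step size and in the shape of $A$.

\begin{lemma}\label{lem:hit}
If $0<h\le\sqrt d/G$, then for every $y\in A$ the chain \eqref{eq:chain} satisfies
\[
\Big\|\min_{m\le M}\|R_m-y\|\Big\|_2\le C\,\Theta\sqrt d\,\Big(\frac{\sqrt d}{Gt}\Big)^{1/d}.
\]
\end{lemma}

\begin{proof}
Put $D=\sqrt d$, $\sigma^2=2h/\lambda$, $b=hG$, $k=\lceil D/b\rceil\le2D/b$ and $\varrho^2=dk\sigma^2$. Since $Db/\sigma^2=d\theta/2$,
\begin{equation}\label{eq:scal}
\frac{D^2}{k\sigma^2}\le\frac{d\theta}2,\qquad\frac{kb^2}{\sigma^2}\le d\theta,\qquad\varrho^2\le\frac{4D^2}\theta.
\end{equation}
Let $s_m=\|R_m-y\|\le D$. As the projection is nonexpansive,
\begin{equation}\label{eq:nonexp}
s_{m+1}\le\|x_m+\sigma\xi_{m+1}\|,\qquad x_m:=R_m-y-hH_m,\qquad\|x_m\|\le s_m+b.
\end{equation}

\emph{Step 1.} We claim that for $0<\epsilon\le\varrho$ there is an integer $l\in[1,k]$ such that, with $v_0:=l\sigma^2/4$ and for all $m$,
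\begin{equation}\label{eq:step1}
\P(s_{m+l}\le\epsilon\,|\,\cF_m)\ge\Big(\frac{\epsilon}{16\sqrt{dv_0}}\Big)^de^{-2d\theta}e^{-s_m^2/(2v_0)}.
\end{equation}
If $\epsilon^2\le2d\sigma^2$, take $l=1$. By the symmetry of the ball and Jensen's inequality,
\[
\P(\|x+\sigma\xi\|\le\epsilon)\ge e^{-\|x\|^2/(2\sigma^2)}\,\P(\sigma\|\xi\|\le\epsilon).
\]
A standard normal variable lies in $[-z,z]$ with probability at least $z/4$ when $z\le\sqrt2$. Applying this to each coordinate gives $\P(\sigma\|\xi\|\le\epsilon)\ge(\epsilon/(4\sigma\sqrt d))^d$. Now \eqref{eq:step1} follows from \eqref{eq:scal} and \eqref{eq:nonexp}.

If $\epsilon^2>2d\sigma^2$, take $l=\lfloor\epsilon^2/(2d\sigma^2)\rfloor$, so that $\epsilon\le4\sqrt{dv_0}$. We work conditionally on $\cF_m$. Let
\[
z=\frac{y-R_m}l,\qquad y_i=R_m+iz\in A,\qquad\zeta_i=\frac{hH_{m+i}+z}\sigma,
\]
and let $\mathbb Q$ have density $Z=\exp\sum_{i<l}(\zeta_i\cdot\xi_{m+i+1}-\|\zeta_i\|^2/2)$. Under $\mathbb Q$, the vector $\xi_i':=\xi_{m+i+1}-\zeta_i$ is standard Gaussian and independent of $\cF_{m+i}$. Also $R_{m+i+1}=\Pi_A(R_{m+i}+z+\sigma\xi_i')$, so
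\[
\|R_{m+i+1}-y_{i+1}\|\le\|R_{m+i}-y_i+\sigma\xi_i'\|.
\]
Hence $\E_{\mathbb Q}[s_{m+l}^2]\le ld\sigma^2\le\epsilon^2/2$, and $\mathbb Q(s_{m+l}\le\epsilon)\ge1/2$. Since $\|\zeta_i\|\le(b+s_m/l)/\sigma$,
\[
\E[Z^2]\le\exp\Big(\frac{2lb^2}{\sigma^2}+\frac{2s_m^2}{l\sigma^2}\Big)\le e^{2d\theta}e^{s_m^2/(2v_0)}.
\]
By the Cauchy--Schwarz inequality, $\P(s_{m+l}\le\epsilon)\ge1/(4\E[Z^2])$. This implies \eqref{eq:step1}.

\emph{Step 2.} For $0\le i<k$, let $\eta_i=(k(i+1))^{-1/2}$ and $v_{i+1}=(v_i+\sigma^2)/(1+\eta_i)$. As $\sum_i\eta_i\le2$, we have $e^{-2}i\sigma^2\le v_i\le v_0+i\sigma^2$. From \eqref{eq:nonexp}, a Gaussian integral, and the inequality $(s+b)^2\le(1+\eta_i)s^2+2b^2/\eta_i$, we get for every $n$
\begin{align*}
\E\big[e^{-s_{n+1}^2/(2v_i)}\,\big|\,\cF_n\big]
&\ge\Big(\frac{v_i}{v_i+\sigma^2}\Big)^{d/2}\exp\Big(-\frac{(s_n+b)^2}{2(v_i+\sigma^2)}\Big)\\
&\ge\Big(\frac{v_i}{(1+\eta_i)v_{i+1}}\Big)^{d/2}\exp\Big(-\frac{s_n^2}{2v_{i+1}}-\frac{e^2b^2}{\eta_i(i+1)\sigma^2}\Big).
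\end{align*}
We iterate this $k$ times, using $\sum_i(\eta_i(i+1))^{-1}\le2k$ and \eqref{eq:scal}. The result is
\[
\E\big[e^{-s_{m+k}^2/(2v_0)}\,\big|\,\cF_m\big]\ge(v_0/v_k)^{d/2}\exp\big(-d-2e^2d\theta-e^2d\theta/4\big).
\]
Combining this with \eqref{eq:step1} at time $m+k$, and using $dv_k\le5\varrho^2/4$, we obtain
\[
\P(s_{m+k+l}\le\epsilon\,|\,\cF_m)\ge\Big(\frac{\epsilon\,e^{-19\theta}}{50\varrho}\Big)^d,\qquad0<\epsilon\le\varrho.
\]

\emph{Step 3.} For $0<\epsilon\le D$, apply the last bound with radius $\epsilon\varrho/\max(D,\varrho)$. By \eqref{eq:scal}, each block of $2k$ steps then comes within $\epsilon$ of $y$ with conditional probability at least $(\epsilon/(100\Theta D))^d$. With $I=\lfloor M/(2k)\rfloor$, it follows that for all $\epsilon>0$,
\[
\P\Big(\min_{m\le M}s_m>\epsilon\Big)\le\exp\Big(-I\Big(\frac\epsilon{100\Theta D}\Big)^d\Big).
\]
If $I\ge1$, integration gives $\E[\min_ms_m^2]\le2(100\Theta D)^2I^{-2/d}$, and $I\ge M/(4k)\ge Gt/(8D)$. If $I=0$, then $Gt<4D$, and the bound $s_m\le D$ suffices.
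\end{proof}

The third lemma is a standard maximal inequality.

\begin{lemma}\label{lem:max}
Let $W\in L^2$, let $U$ be a real random variable, and let $y_0\in(-\infty,\infty]$. Then
\[
\Big\|\sup_{y\le y_0,\ y\text{ rational}}\big|(\E_n-\E)[W\one_{\{U\le y\}}]\big|\Big\|_2\le\frac4{\sqrt n}\,\|W\one_{\{U\le y_0\}}\|_2.
\]
\end{lemma}

\begin{proof}
Symmetrization with independent signs $\epsilon_i$ costs a factor $2$. Given the sample, order it by increasing $U_i$. Each sum $\sum_i\epsilon_iW_i\one_{\{U_i\le y\}}$ is then a partial sum of the series $\sum_i\epsilon_iW_i\one_{\{U_i\le y_0\}}$. Doob's $L^2$ inequality gives the other factor $2$.
\end{proof}

We finally record some properties of the parameters \eqref{eq:par}. We have $n_0=N$ and $\sum_j\tau_j^{-1}\le4$, so
\begin{equation}\label{eq:sums}
2^{-J/d}\le(N')^{-1/a},\qquad\sum_{j=0}^J2^{-j/d}n_j^{-1/a}\le4N^{-1/a},\qquad\sum_{j=0}^Jn_j\le C_ad^{2a+1}N.
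\end{equation}
The last bound uses $\tau_j\le(1+j)^2$. Moreover,
\[
\sum_j2^jn_j\le2^{J+1}+N\sum_j2^{j(1-a/d)}\tau_j^a,\qquad2^J\le2(N')^{d/a}.
\]
We bound $\tau_j$ by $(1+j)^2$ if $d\le a$, and by $(1+J-j)^2$ if $d>a$. This gives
\begin{equation}\label{eq:work}
\sum_{j=0}^J2^jn_j\le C_{a,d}\,N\cdot\begin{cases}1&\text{if }d<a,\\(1+\log N')^{2a+1}&\text{if }d=a,\\(N')^{d/a-1}&\text{if }d>a.\end{cases}
\end{equation}
For $a=2$ the constant is absolute, because $|1-2/d|\ge1/3$ when $d\ne2$.

\subsection{Proof of Theorem \ref{thm:avar}}

\begin{lemma}\label{lem:stop}
For $X,Y\in L^2$,
\[
\Big\|\sup_{x\in\R}\big|(\E_n-\E)[(X-x)^+-(Y-x)^+]\big|\Big\|_2\le\frac4{\sqrt n}\|X-Y\|_2.
\]
\end{lemma}

\begin{proof}
By continuity, it suffices to consider rational $x$. With $W=X-Y$,
\[
(X-x)^+-(Y-x)^+=\int_0^1W\one_{\{Y+vW\ge x\}}\,dv.
\]
Apply Minkowski's integral inequality, and then Lemma \ref{lem:max} with $U=-(Y+vW)$.
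\end{proof}

All curves in the tournament differ from $x\mapsto(-x)^+$ by a bounded continuous function. On such curves, $\Phi$ is finite and $1$-Lipschitz for $\|\varphi\|_*:=\sup_x|\varphi(x)|/\alpha$. By Lemma \ref{lem:stop}, \eqref{eq:kappa} holds with
\[
\kappa(n)=\frac{4L}{\alpha\sqrt n},\qquad\kappa_0(n)=\frac{4(\operatorname{Var}f(r_0,S))^{1/2}}{\alpha\sqrt n}.
\]
For $\kappa_0$ we take $Y$ to be the constant $\E f(r_0,S)$. Every $\chi$ in \eqref{eq:dual} with $p=\alpha$ has $\|\chi\|_2\le\sqrt\alpha$, so $F$ is Lipschitz with $L_F=L/\sqrt\alpha$. Lemma \ref{lem:tour} and \eqref{eq:sums} now give
\[
\cE\le\|\Delta_M\|_2+\frac{12(\operatorname{Var}f(r_0,S))^{1/2}+290L\sqrt d}{\alpha\sqrt N}.
\]
If $y$ minimizes $F$, then $\Delta_M\le L_F\min_m\|R_m-y\|$, and Lemma \ref{lem:hit} gives the bound on $\Delta_M$. The numbers of observations and evaluations follow from \eqref{eq:cost}, \eqref{eq:sums} and \eqref{eq:work}. \qed

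\section{Rate for general law invariant convex risk measures}\label{sec:gen}

A general $\rho$ may put weight on levels $u$ arbitrarily close to $1$, where the factor $1/(1-u)$ in the previous proof is too large. We therefore need an estimate that is localized in $u$. We first check that nothing is lost by restricting to $\Gamma$.

\begin{lemma}\label{lem:gamma}
If $|X|\le B$, then $\rho(X)=\Phi(\mathsf T(X))$ for the pair \eqref{eq:pair2}.
\end{lemma}

\begin{proof}
Let $\gamma$ be a maximizer for $X$ in Theorem \ref{thm:kus}. It suffices to show that $\gamma\in\Gamma$. By law invariance, we may assume that $X$ is a nondecreasing function of a uniform variable $U$. Let $Y=X+B\one_{\{U>1-p\}}$. Then $\AVaR_u(Y)\ge\AVaR_u(X)+B\one_{\{u\ge1-p\}}$ for all $u$. Integrating against $\gamma$ gives
\[
B\,\gamma([1-p,1])\le\rho(Y)-\rho(X)\le\fm_{2B}(p)=4Bg(p).\qedhere
\]
\end{proof}

The next lemma is the key estimate. It requires no density and allows atoms.

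\begin{lemma}\label{lem:inc}
Let $X,Y\in L^\infty$ with $|X-Y|\le\delta$. Let $\widehat\AVaR$ be computed from $n$ independent copies of the pair $(X,Y)$, and put
\[
\Xi(u):=\big(\widehat\AVaR_u(X)-\widehat\AVaR_u(Y)\big)-\big(\AVaR_u(X)-\AVaR_u(Y)\big).
\]
Then $|\Xi|\le2\delta$ on $[0,1]$, and for every $p_0\in(0,1]$,
\[
\Big\|\sup_{0<p\le p_0}p\,|\Xi(1-p)|\Big\|_2\le8\delta\sqrt{p_0/n}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\AVaR_u$ is $1$-Lipschitz in the supremum norm. For the second, let $W=X-Y$ and $Z_v=Y+vW$. Consider the convex functions
\[
\ell_p(v)=p\,\AVaR_{1-p}(Z_v),\qquad\hat\ell_p(v)=p\,\widehat\AVaR_{1-p}(Z_v).
\]
If $\chi$ is a maximizer for $Z_v$ in \eqref{eq:dual}, then $\E[W\chi]$ is a subgradient of $\ell_p$ at $v$, of modulus at most $\delta$. The same holds for $\hat\ell_p$ under the empirical law.

Fix $v$, and attach an independent uniform variable to $(X,Y)$ and to each of its copies. The distributional transform \cite{Ru} gives a variable $U$, uniform on $(0,1)$, such that $Z_v$ is almost surely a nonincreasing function of $U$. Then $\chi=\one_{\{U\le p\}}$ is a maximizer. For the empirical law, we obtain a maximizer by ordering the sample by increasing $U_i$ and taking
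\[
(\chi_i)_{i\le n}=(1,\dots,1,\ np-\lfloor np\rfloor,\ 0,\dots,0),
\]
with $\lfloor np\rfloor$ ones. In this order, the vector $(\one_{\{U_i\le p\}})_i$ consists of ones followed by zeros. The differences $\chi_i-\one_{\{U_i\le p\}}$ therefore all have the same sign, and their average is $p-\E_n[\one_{\{U\le p\}}]$. Hence the resulting subgradients satisfy
\[
|\hat\ell_p'(v)-\ell_p'(v)|\le\big|(\E_n-\E)[W\one_{\{U\le p\}}]\big|+\delta\,\big|(\E_n-\E)[\one_{\{U\le p\}}]\big|.
\]
By Lemma \ref{lem:max}, the supremum of the right-hand side over rational $p\le p_0$ has $L^2$ norm at most $8\delta\sqrt{p_0/n}$.

If $\ell$ is convex on $[0,1]$ and has subgradients $\ell'(i/k)$, $0\le i\le k$, of modulus at most $\delta$, then
\[
\Big|\ell(1)-\ell(0)-\frac1k\sum_{i=1}^k\ell'(i/k)\Big|\le\frac{2\delta}k.
\]
Since $p\,\Xi(1-p)=\hat\ell_p(1)-\hat\ell_p(0)-\ell_p(1)+\ell_p(0)$, Minkowski's inequality gives the claim for rational $p$, up to an error $4\delta/k$. We conclude by letting $k\to\infty$ and using continuity in $p$.
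\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

The functional $\Phi$ is $1$-Lipschitz for $\|\varphi\|_*:=\sup_{\gamma\in\Gamma}\int|\varphi|\,d\gamma$. By Lemma \ref{lem:gamma}, $F=\Phi\circ T$. By monotonicity and cash additivity, $L_F=L$.

Let $i_n=\lfloor\log_2n\rfloor$. Split the range of $p=1-u$ into $[0,2^{-i_n}]$ and the intervals $(2^{-i-1},2^{-i}]$ with $0\le i<i_n$. The definition of $\Gamma$ and Lemma \ref{lem:inc} give
\[
\E\big[\|\Xi\|_*^2\big]^{1/2}\le4g(2^{-i_n})\cdot2\delta+\sum_{i<i_n}4g(2^{-i})\cdot2^{i+1}\cdot8\delta\sqrt{2^{-i}/n}\le64\,\delta\,\omega(n),
\]
where
\[
\omega(n):=\sum_{i=0}^{i_n}g(2^{-i})\sqrt{2^i/n}.
\]
Thus \eqref{eq:kappa} holds with $\kappa(n)=64L\,\omega(n)$ and, taking $Y=0$, with $\kappa_0(n)=64B\,\omega(n)$. Lemmas \ref{lem:tour} and \ref{lem:hit} yield
\begin{equation}\label{eq:master}
\cE\le C\,\Theta L\sqrt d\,\Big(\frac{\sqrt d}{Gt}\Big)^{1/d}+C(B+L\sqrt d)\Big(2^{-J/d}+\sum_{j=0}^J2^{-j/d}\omega(n_j)\Big).
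\end{equation}

(i) Since $q\ne2$, summing a geometric series gives
\[
\omega(n)\le c_gn^{-1/2}\sum_{i\le i_n}2^{i(1/2-1/q)}\le C_qc_gn^{-1/a}.
\]
Also $c_g\ge g(1)=1$. The claims follow from \eqref{eq:master}, \eqref{eq:cost}, \eqref{eq:sums} and \eqref{eq:work}.

(ii) Let $d'=d\vee2$. By the definition of $\Psi$, we have $g(2^{-i})\le\Psi(N)2^{(J-i)/d'}$ for $i\le J$. So for $i+j\le J$,
\[
2^{-j/d}g(2^{-i})\,2^{-(J-i-j)/2}\le\Psi(N)\,2^{(J-i-j)(1/d'-1/2)}\le\Psi(N).
\]
The sum in \eqref{eq:master} consists of at most $(J+1)^2$ such terms. Moreover, $N^{-1/d}\le\Psi(N)$, as one sees by taking $p=1$. This proves the error bound. The number of evaluations follows from \eqref{eq:cost}. \qed

\section{Lower bounds}\label{sec:low}

\subsection{Proof of Theorem \ref{thm:low}}

Let $S$ be uniform on $\{1,\dots,P\}$ with $P\ge K$. We draw $f$ at random and let $P\to\infty$. Two observations are needed.

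First, let $\mu$ have finite support $x_0<\dots<x_k$. Then $\rho$, evaluated at the empirical law of $P$ independent draws from $\mu$, converges almost surely to its value at $\mu$. Indeed, for $u<1$,
\[
\AVaR_u(\mu)=x_0+\sum_{i=1}^k(x_i-x_{i-1})\min\Big(1,\frac{\mu([x_i,\infty))}{1-u}\Big),
\]
and $|\min(1,p/s)-\min(1,p'/s)|\le|p-p'|/(p\vee p')$ for all $s>0$. The AVaR curves therefore converge uniformly, and Theorem \ref{thm:kus} applies.

Second, suppose that $\bar\rho(f)$ converges in $L^2$ to $v_0$ under one law of $f$, and to $v_1\le v_0$ under another. Suppose also that, for each $P$, the two runs of the method can be coupled to agree with probability at least $1/2$. Then, under one of the two laws, the output is at least $(v_0-v_1)/2$ away from the corresponding limit with probability at least $1/4$. The worst-case root mean squared error of the method is thus at least
\begin{equation}\label{eq:two}
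(v_0-v_1)/4.
\end{equation}

\emph{Step 1: the modulus.} Let $|X|,|Y|\le B$ with $\P(X\ne Y)\le1/(4K)$. Rounding both variables to a fine grid, we may assume that they take finitely many values. Put $f(r,s)=x_s$, where the $x_s$ are independent, and all have the law of $X$ or all have the law of $Y$. Each query reveals at most one new $x_s$, so the runs can be coupled to agree with probability at least $3/4$. By \eqref{eq:two}, $\cR_B(K)\ge\fm_B(1/(4K))/4$. Splitting an event into four parts of equal probability shows that $\fm_B(4p)\le4\fm_B(p)$. Hence $\cR_B(K)\ge\fm_B(1/K)/16$.

\emph{Step 2: a hidden cube.} We add randomness to the classical construction with disjoint bumps \cite{NY}. Split $A$ into $k^d$ cubes of side $1/k$ with centres $y_i$. Let $\psi:\R^d\to[0,1]$ be smooth and supported in the open ball of radius $1/2$, with $\psi(0)=1$ and $\|\nabla\psi\|\le3$. Put $\delta=1/(3k)$ and
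\[
f(r,s)=\delta\Big(1-\sum_i\psi\big(k(r-y_i)\big)(1-x_{i,s})\Big),\qquad x_{i,s}\in\{0,1\}.
\]
This $f$ is smooth in $r$ and satisfies Assumption \ref{ass:2} with $L=1$. On the $i$-th cube, $f(r,s)\ge\delta x_{i,s}$, with equality at $y_i$. Thus
\[
\bar\rho(f)=\min_i\rho(\delta x_{i,S}).
\]
A query reveals at most one variable $x_{i,s}$.

Let $\phi(p):=\rho(\delta\one_{E_p})$. Fix $p\in(0,1]$, and put $n=\lceil4K/k^d\rceil$ and $I=\lceil2\pi\sqrt{np}\rceil$. Divide $[0,\arcsin\sqrt p]$ into $I$ equal intervals, each of length at most $1/(4\sqrt n)$. Since $\phi(0)=0$, one of them, say $[\vartheta_1,\vartheta_0]$, satisfies
\[
\phi(p_0)-\phi(p_1)\ge\phi(p)/I,\qquad p_0:=\sin^2\vartheta_0,\quad p_1:=\sin^2\vartheta_1.
\]
The Bernoulli laws with parameters $p_0$ and $p_1$ have Hellinger affinity $\cos(\vartheta_0-\vartheta_1)$. The total variation distance between their $n$-fold products is therefore at most
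\[
\big(1-\cos^{2n}(\vartheta_0-\vartheta_1)\big)^{1/2}\le\sqrt n\,(\vartheta_0-\vartheta_1)\le1/4.
\]

Under the first law of $f$, let all $x_{i,s}$ be independent Bernoulli variables with parameter $p_0$. Some cube $i^*$ receives at most $K/k^d$ queries on average. It receives more than $n$ queries with probability at most $1/4$. Under the second law, change the parameter to $p_1$ in this cube only. Then $\bar\rho(f)$ converges to $\phi(p_0)$ and $\phi(p_1)$ respectively, uniformly in the choice of $i^*$ by symmetry.

We may generate the variables of each cube in the order in which they are first queried. Use the same internal randomness in both runs, and the same variables outside $i^*$. Couple the first $n$ variables in $i^*$ so that they agree with probability at least $3/4$. The two runs then agree with probability at least $1/2$, and \eqref{eq:two} gives
\begin{equation}\label{eq:lowgen}
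\cR_B(K)\ge\frac{\rho(\delta\one_{E_p})}{4I}.
\end{equation}

Now let $1/K\le p\le1$. If $d\le2$, take $k=1$, so that $\delta=1/3$ and $I\le14\sqrt{Kp}$. If $d\ge3$, take $k=\lceil(Kp)^{1/d}\rceil$, so that $\delta\ge(Kp)^{-1/d}/6$, $n\le5/p$ and $I\le15$. In both cases,
\[
\delta/I\ge c\,(Kp)^{-1/(d\vee2)}.
\]
For $p=1$, the numerator in \eqref{eq:lowgen} equals $\delta$, which gives the bound $cK^{-1/(d\vee2)}$ for every $\rho$. If $\rho$ is coherent, the numerator equals $\delta g(p)$, and the supremum over $p$ gives $c\,\Psi(K)$. \qed

\subsection{Proof of Corollary \ref{cor}}

The lower bounds, and the necessity in (b), follow from Theorem \ref{thm:low}. For (d), take $p=1-u$ in $\Psi$. For the upper bounds, fix $G$, $h$, $\lambda$ and the mini-batch size.

In (a) with $d\ge3$, we may increase $q$ so that $2<q<d$. In both (a) and (b) we then have $q\ne2$ and $a\ne d$. Apply Theorem \ref{thm:gen}(i) with $M=\lceil\sqrt d\,N^{d/a}/(Gh)\rceil$. The error is $O(N^{-1/a})$ and the total cost is $O(N^{1\vee(d/a)})$. With a budget of $K$ evaluations, the error is therefore $O(K^{-1/(a\vee d)})$.

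For (c), apply Theorem \ref{thm:gen}(ii) with $N\asymp K/\log K$, and note that $\Psi(N)\le(K/N)^{1/2}\Psi(K)$.

For (d), let $\alpha=1-u$ and use the pair \eqref{eq:pair2} with $\Gamma$ replaced by the point mass at $u$. Lemma \ref{lem:inc} gives $\kappa(n)=8/\sqrt{\alpha n}$ and $\kappa_0(n)=8B/\sqrt{\alpha n}$, while $L_F=1$. Take the parameters of Theorem \ref{thm:avar} and $M=\lceil\sqrt d\,(\alpha N)^{d/2}/(Gh)\rceil$. By Lemmas \ref{lem:tour} and \ref{lem:hit}, together with \eqref{eq:sums} and \eqref{eq:work}, the error is $O((\alpha N)^{-1/2})$ and the cost is $O(\alpha^{-1}(\alpha N)^{(d\vee2)/2})$, uniformly in $u$.

Finally, if the budget is too small for these choices of $N$, the asserted upper bounds are of constant order, and they hold for the output $\hat\rho=0$. \qed

\end{document}
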